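\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\pc}{p_{\mathrm c}}

\title{Crosstalk stabilizes localized retrieval in a neural network\\ with discrete and continuous information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitazono, Omori and Okada proposed a network of $N$ Ising neurons in which each of finitely many random patterns carries a ring of localized retrieval states. We analyze this network rigorously when the number $p$ of patterns grows with $N$. We assume a stability condition on the one-pattern solution, and verify it in an open range of parameters at low temperature. For every $p\ge2$ the ring is not an isolated minimum of the limiting free energy: it lies on flat tori along which the bump dissolves. We prove that crosstalk from the other patterns repairs this defect. If $C_0N^{1/4}(\log N)^{3/4}\le p\le\alpha_0N$, then with high probability every pattern is retrieved, at every position, from cues in the one-pattern basin with small overlaps with the other patterns. Under Glauber dynamics the bump lives for a time $\exp[(\beta\kappa\pm\varepsilon)p^{2/3}N^{1/3}]$. Here $\beta$ is the inverse temperature, $\kappa$ is explicit, and $C_0,\alpha_0$ depend on $\varepsilon$. Thus the capacity is extensive, and within this range more patterns give a longer lifetime. For $p\ge N^{1/5}$ and small load, $N^{1/4}(\log N)^{3/4}$ is the threshold order for the local Gibbs state to concentrate on the ring. Above the threshold, a locally equilibrated bump keeps its position for times $o(\sqrt{N/\log N})$.
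\end{abstract}

\noindent\textbf{Keywords:} associative memory, ring attractor, storage capacity, order by disorder, metastability

\section{Introduction}
Attractor networks hold information in two ways. The Hopfield model holds the identity of an item in one of many separate attractors \cite{Hopfield}, whose number can be proportional to the number $N$ of neurons \cite{AGS,Newman}. A ring network with a Mexican-hat interaction holds an angle in the position of a bump \cite{BenYishai}. Motivated by recordings in the inferior temporal cortex, Kitazono \textit{et al.}\ \cite{KOO} combined the two interactions. For a fixed number $p$ of patterns they found a localized retrieval (LR) phase, in which each pattern carries a ring of solutions. To judge such a network as a memory, one has to know whether the rings survive when $p$ is proportional to $N$, whether a cue leads to them, and how long they last.

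Roudi and Treves \cite{RT06,RT08} studied capacity and positional drift in related rate networks by signal-to-noise analysis and simulation. Koroutchev and Korutcheva \cite{KK} gave an approximate replica calculation for a diluted binary network. Their final equations omit the noise in the Fourier mode in quadrature with the bump, which is the dominant one below. Manda \textit{et al.}\ \cite{Manda} extended the model of Ref.~\cite{KOO} to sparse patterns. Monasson and Rosay \cite{MR} computed pinning barriers by the replica method for a network storing many spatial maps. In oscillator networks with binary patterns, continua of equilibria through the memories were found by Uezu \textit{et al.}\ \cite{Uezu} and by H\"olzel and Krischer \cite{HK}, while Aonishi \cite{Aonishi} predicted a positive capacity with imperfect retrieval. These are the closest precedents for the mechanism studied here. We know of no earlier proof of extensive capacity for localized retrieval, and of no earlier prediction of its lifetime in this model.

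In this study we first show that the picture of separate line attractors is incorrect for fixed $p\ge2$. The zero mode of the ring is copied into every pattern that is not retrieved, and the copies extend to exactly flat tori. We then show that the crosstalk of these patterns digs a well around the ring, of depth $\kappa\alpha^{2/3}$ per neuron to leading order in $\alpha=p/N$. This is a form of order by disorder \cite{Villain}. Under the stability condition (LR) of Section~2, and for $C_0N^{1/4}(\log N)^{3/4}\le p\le\alpha_0N$, we obtain three time scales:
\begin{itemize}
\item After retrieval from a cue, the identity of the pattern is kept for a time at least $e^{cN}$.
\item The bump is kept for a time $\exp[(\beta\kappa\pm\varepsilon)p^{2/3}N^{1/3}]$, and then dissolves.
\item The position of a locally equilibrated bump is kept for all times $o(\sqrt{N/\log N})$.
\end{itemize}
The local Gibbs state has crosstalk of order $\alpha^{1/6}$, in place of the $\alpha^{1/2}$ of the Hopfield model. If instead $N^{1/5}\le p\le c_0N^{1/4}(\log N)^{3/4}$, it lies at a macroscopic distance from the ring.

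\section{Model}
Neuron $i$ has state $S_i=\pm1$ and position $\theta_i=2\pi i/N-\pi$. The pattern components $\xi_i^\mu$ are independent uniform signs. The Hamiltonian of Ref.~\cite{KOO} is
\[
H=-\frac12\sum_{i,j}J_{ij}S_iS_j-h\sum_iS_i,\qquad
J_{ij}=\frac{J_0}{N}\sum_{\mu=1}^p\bigl(1+k\cos(\theta_i-\theta_j)\bigr)\xi_i^\mu\xi_j^\mu-\frac gN .
\]
We fix $\beta,J_0,k,g>0$ and $h\in\RR$, and write $W(S)=e^{-\beta H(S)}$. In the Glauber dynamics each spin is resampled at rate one from its conditional distribution under $W$.

Let $w(\theta)=\sqrt{J_0}\,(1,\sqrt k\cos\theta,\sqrt k\sin\theta)$ and $X_i=(\xi_i^\mu w(\theta_i))_{\mu\le p}\in\RR^{3p}$. The order parameters are
\[
M=\frac1N\sum_iS_iX_i,\qquad m=\frac1N\sum_iS_i,\qquad\text{so that}\qquad \frac HN=-\frac12|M|^2+\frac g2m^2-hm .
\]
We write the blocks of $z\in\RR^{3p}$ as $z^\mu=(z_0^\mu,u^\mu)\in\RR\times\RR^2$. For $z=M$, the number $z_0^\mu$ measures the overlap with pattern $\mu$. The length $|u^\mu|$ and the angle $\phi^\mu$ of $u^\mu$ are the amplitude and position of its bump. The \emph{crosstalk} is $\ct^\mu=(\sum_{\nu\ne\mu}|z^\nu|^2)^{1/2}$.

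Put $L(x)=\beta^{-1}\log2\cosh\beta x$. For $v=(v_0,v_\perp)\in\RR\times\RR^2$ the one-pattern free energy is
\[
f(v,y)=\frac12|v|^2-\frac g2y^2-\bigl\langle L(\xi\,w(\theta)\cdot v+h-gy)\bigr\rangle=\bar f(v_0,|v_\perp|,y),
\]
where $\langle\cdot\rangle$ averages over a uniform angle $\theta$ and a uniform sign $\xi$. We assume the following throughout.

\medskip\noindent\textbf{(LR)} \emph{The function $\bar f$ has a critical point $(a,r,y_*)$ with $a,r>0$, at which its Hessian $A$ in the first two variables is positive definite.}\medskip

This is the nondegenerate form of the stability criterion for $p\ge2$ in Ref.~\cite{KOO}. Let $f_*$ be the critical value, let $e_\phi=(\cos\phi,\sin\phi)$, and let $e_\phi^\perp=e_{\phi+\pi/2}$. The ring of pattern $\mu$ is
\[
\Gamma^\mu=\{z:\ z^\mu=(a,re_\phi)\text{ for some }\phi,\quad z^\nu=0\text{ for }\nu\neq\mu\}.
\]
Our results involve the constants
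\begin{equation}\label{const}
\lambda=\frac{A_{22}}{4r^2},\qquad \gamma=\Bigl(\frac{J_0k}{2}-\frac1\beta\Bigr)^{1/2},\qquad
\rho_*=\Bigl(\frac{\gamma}{4\lambda}\Bigr)^{1/3},\qquad \kappa=\frac34\gamma\rho_* .
\end{equation}
Equation \eqref{gamma} below shows that $\gamma^2>0$. The function $\lambda\rho^4-\gamma\rho$ has its minimum $-\kappa$ at $\rho_*$.

Condition (LR) holds for $J_0=1$, $1<k<\pi$, $h=-(1+g)/2$ and all large $\beta$. Indeed, at $\beta=\infty$ take $(a,r,y_*)=(1/2,\sqrt k/\pi,-1/2)$. The local field is $(k/\pi)\cos\theta$ for $\xi=1$ and is strictly negative for $\xi=-1$. Direct integration shows that this point is critical, with $A=\operatorname{diag}(1-1/k,1)$. Since the zeros of the field are simple, $\bar f$ converges in $C^2$ near this point as $\beta\to\infty$. The full Hessian is nonsingular because $A>0$ and $\partial_y^2\bar f\le-g$. Hence the critical point persists for large $\beta$, and under small changes of all parameters. In this example $\kappa\to\frac34k(2\pi)^{-2/3}$. It includes the values $(k,g,h)=(1.5,2,-1.5)$ used in Ref.~\cite{KOO}, although we do not verify the value $\beta=10$ used there.

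Finally we define cues. The one-pattern mean-field flow of $(v_0,|v_\perp|,y)$ has velocity $(-\partial_1\bar f,-\partial_2\bar f,g^{-1}\partial_3\bar f)$. Its linearization at $(a,r,y_*)$ strictly decreases the squared norm $|v|^2+gy^2$, because the mixed derivatives cancel. This point therefore has an open basin of attraction. Fix any compact subset $K$ of the basin. A \emph{cue for pattern $\mu$} is any configuration with
\[
(z_0^\mu,|u^\mu|,m)\in K,\qquad \ct^\mu\le\alpha^{5/12}.
\]
Its position is arbitrary. A configuration chosen independently of the other patterns has crosstalk of order $\alpha^{1/2}$, so it typically meets the second condition at small load.

\section{Statistical-Mechanical Analysis}
By symmetry we treat pattern $1$. We write $\Gamma=\Gamma^1$ and denote its points by $z_\phi$. Constants $C,c>0$ never depend on $N$ or $p$.

We use the inequalities of Hoeffding, Bernstein and Khintchine, and standard net bounds \cite{Vershynin}. We also use two further facts. A polynomial of degree at most two in independent signs has $L^4$ norm at most three times its $L^2$ norm \cite{ODonnell}. A martingale started at zero, with jumps at most $j$ and predictable variation at most $v$, ever exceeds $x$ in absolute value with probability at most $2\exp[-x^2/(2v+2jx)]$ (Freedman's inequality \cite{Freedman}, in its continuous-time form).

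\subsection{Free Energy and Zero Modes}
As is usual in rigorous work on the Hopfield model \cite{BG}, we use the Hubbard--Stratonovich form of the free energy:
\[
\Psi_N(z,y)=\frac12|z|^2-\frac g2y^2-\frac1N\sum_iL(X_i\cdot z+h-gy),\qquad \Phi_N(z)=\max_y\Psi_N(z,y).
\]
Let $\eta^1=1$, let $\eta^2,\dots,\eta^p$ be independent uniform signs, and let $\E$ denote their average. The mean of $\Psi_N$ over the patterns is a Riemann sum for
\begin{equation}\label{average}
\Psi(z,y)=\E f(V,y),\qquad V=\sum_\mu\eta^\mu z^\mu .
\end{equation}
Put $\Phi=\max_y\Psi$. Both $\Psi_N$ and $\Psi$ have second $y$-derivative at most $-g$, and their maximizers lie in $[-1,1]$. The equations $\nabla\Psi=0$ are the saddle-point equations of Ref.~\cite{KOO}. By Khintchine's inequality, the second and third derivatives of $\Psi$ are bounded in operator norm, uniformly in $p$.

Rotation invariance gives $\nabla_v^2f=A\oplus0$ at $((a,re_\phi),y_*)$, with null direction $(0,e_\phi^\perp)$. Since $L''=\beta(1-L'^2)$, the vanishing of this second derivative is equivalent to
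\begin{equation}\label{gamma}
\Bigl\langle\bigl(w\cdot(0,e_\phi^\perp)\bigr)^2\,L'\bigl(\xi w\cdot(a,re_\phi)+h-gy_*\bigr)^2\Bigr\rangle=\gamma^2 .
\end{equation}
By Eq.~\eqref{average}, $\nabla_z^2\Psi$ on the ring consists of $p$ copies of $A\oplus0$. It has $p$ zero modes, of which only one moves the bump along the ring.

To go beyond the Hessian, define
\[
\chi(v)=\Bigl(v_0-a,\ \frac{|v_\perp|^2-r^2}{2r}\Bigr),\qquad D(z)=\bigl(\E|\chi(V)|^2\bigr)^{1/2},\qquad \tilde y=y-y_* .
\]
Near $\chi=0$, $f$ is a smooth function of $(\chi,y)$. Thus, for some $B\in\RR^2$ and $g'\ge g$,
\begin{equation}\label{taylor}
f=f_*+\tfrac12\chi\cdot A\chi+\tilde y\,B\cdot\chi-\tfrac12g'\tilde y^2+O\bigl((|\chi|+|\tilde y|)^3\bigr),\qquad |\nabla f|\le C(|\chi|+|\tilde y|).
\end{equation}
These bounds hold for all $v$ and $|y|\le1$, because $f$ grows quadratically and $\nabla f$ linearly. It follows that $|\nabla\Psi|\le C(D+|\tilde y|)$, and that the maximizer of $\Psi(z,\cdot)$ is within $CD$ of $y_*$. As $\chi(V)$ has degree two in the signs, $\E|\chi|^3\le CD^3$. Hence
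\begin{equation}\label{Phi}
\Phi=f_*+\tfrac12\E[\chi\cdot A\chi]+\frac{(B\cdot\E\chi)^2}{2g'}+O(D^3).
\end{equation}
In particular $\Phi-f_*\asymp D^2$ on the bounded set $\mathcal N=\{D\le D_0\}$, if $D_0$ is a small constant. The function $D$ is $C$-Lipschitz on bounded sets, and
\begin{equation}\label{what}
D^2\ge(z_0^1-a)^2+\sum_{\nu\ge2}(z_0^\nu)^2 .
\end{equation}

\begin{proposition}\label{tori}
Assume (LR) and let $p\ge2$. For $\nu\ge2$ let $\mathbb T^\nu$ be the torus of points
\[
z^1=(a,\ r\cos\omega\;e_\phi),\qquad z^\nu=(0,\ r\sin\omega\;e_\phi^\perp),\qquad z^\mu=0\quad(\mu\ne1,\nu).
\]
Every point of $\mathbb T^\nu$ is a local minimum of $\Phi$ with value $f_*$. The torus contains $\Gamma$, and also points with $u^1=0$.
\end{proposition}
\begin{proof}
Here $V=(a,re_{\phi\pm\omega})$, so $D=0$. Apply Eq.~\eqref{Phi}.
\end{proof}
On this torus the neurons with $\xi_i^1=\xi_i^\nu$ and those with $\xi_i^1=-\xi_i^\nu$ form two bumps, which can be moved apart at no cost.

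\subsection{Fluctuations and Gibbs Weights}
From now on $N^{1/5}\le p\le\alpha_0N$, with $\alpha_0$ small and $N$ large. We set
\[
\sigma=\alpha^{1/6},\qquad \ell=\log(1/\alpha),\qquad \varpi=\sqrt{(\log N)/N},\qquad \pc=N^{1/4}(\log N)^{3/4}.
\]
Then $N\sigma^4=p^{2/3}N^{1/3}$ and $\varpi=(\pc/p)^{2/3}\sigma^4$. Also $\varpi/\sigma^{7/2}\to0$ as $N\to\infty$.

Let $R=\Psi_N-\Psi$. Let $\Omega$ be the set of $\zeta=(z,y)$ with $|y|\le1$ and $|z|$ at most a large constant. The random force on the copied zero modes is the vector $G=G(\phi)$ with entries
\[
G_\nu=-e_\phi^\perp\cdot\nabla_{u^\nu}R(z_\phi,y_*),\qquad \nu\ge2 .
\]

\begin{lemma}\label{fluct}
The following hold with probability at least $1-N^{-3}$.
\begin{enumerate}
\item[(i)] $\sum_i(X_i\cdot z)^2\le CN|z|^2$ for all $z$. Hence $(M,m)\in\Omega$ for all $S$, and $\nabla\Psi_N$ is $C$-Lipschitz.
\item[(ii)] On $\Omega$ we have $|R|+|\nabla R|\le C\sigma^3\sqrt\ell$ and
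$|\nabla R(\zeta)-\nabla R(\zeta')|\le C\sigma^3\sqrt\ell\,|\zeta-\zeta'|+C\alpha$.
\item[(iii)] For each $\nu$, the restriction of $R$ to $\Omega\cap\{z^\mu=0\text{ for }\mu\ne1,\nu\}$ has $C^2$ norm at most $C\varpi$.
\item[(iv)] Uniformly in $\phi$, we have $c\varpi\le\max_\nu|G_\nu|\le C\varpi$, and $|G|/\sigma^3\to\gamma$ as $N\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the bound $C\sqrt N$ on the norm of the sign matrix $(\xi_i^\mu)$. In the other parts the errors of the Riemann sums are $O(1/N)$ and can be ignored.

For (ii), fix $\zeta,\zeta'$ and a unit vector. The component of $\nabla\Psi_N(\zeta)-\nabla\Psi_N(\zeta')$ along that vector is a deterministic term plus an average of $N$ independent variables. Each is a product of two sub-Gaussian variables and has subexponential norm at most $C|\zeta-\zeta'|$. By Bernstein's inequality, the deviation exceeds $C\sqrt{\alpha\ell}\,|\zeta-\zeta'|$ with probability at most $e^{-C'p\ell}$, where $C'$ can be made large by increasing $C$. Take a union bound over an $\alpha$-net of $\Omega$ and a $1/2$-net of unit vectors, and extend by the Lipschitz bound in (i). The same argument bounds $\nabla R$, and $R(0,y)=0$ then bounds $R$.

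For (iii), the summands and their first three derivatives are bounded. Apply Hoeffding's inequality on a grid of mesh $1/N$ in these seven variables, for each $\nu$.

For (iv), write $G_\nu=N^{-1}\sum_i\xi_i^\nu\psi_i$, where the $\psi_i$ are bounded and depend only on $\xi^1$ and $\phi$. By Eq.~\eqref{gamma} and Hoeffding's inequality, $N^{-1}\sum_i\psi_i^2=\gamma^2+O(\varpi)$. Given $\xi^1$, the variables $\sqrt NG_\nu$ are independent and sub-Gaussian. Bernstein's inequality gives the value of $|G|^2$ to relative accuracy $O(p^{-1/4})$, except with probability $2e^{-c\sqrt p}$. By the Berry--Esseen theorem, each $G_\nu$ exceeds $c\varpi$ with probability at least $N^{-1/10}$ if $c$ is small. So one of them does, except with probability $\exp(-N^{1/10}/2)$. The upper bound on $|G_\nu|$ is contained in (iii). A grid of mesh $N^{-2}$ makes these estimates uniform in $\phi$.
\end{proof}

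We fix patterns with these properties. The maximizer $y_N(z)$ of $\Psi_N(z,\cdot)$ then satisfies
\begin{equation}\label{yN}
|y_N(z)-y_*|+|\nabla\Phi_N(z)|\le C\bigl(D(z)+\sigma^3\sqrt\ell\bigr).
\end{equation}
Let $P_{z,y}$ be the product measure with spin means $\tanh\beta(X_i\cdot z+h-gy)$. Expanding the squares gives
\begin{equation}\label{HS}
W(S)\,e^{-\beta N|M-z|^2/2}=e^{-\beta N\Psi_N(z,y)}\,e^{-\beta Ng(m-y)^2/2}\,P_{z,y}(S).
\end{equation}
Let $Q_z$ be the probability measure proportional to the left side. For $y=y_N(z)$, the variable $m$ has mean $y$ and variance at most $1/N$ under $P_{z,y}$. By Jensen's inequality, the total mass of Eq.~\eqref{HS} lies between $e^{-\beta g/2}$ and $1$ times $e^{-\beta N\Phi_N(z)}$. Therefore
\begin{equation}\label{compare}
Q_z\le Ce^{\beta N\Phi_N(z)}W,\qquad
W(S)\le e^{\beta p/2-\beta N\Phi_N(z)}Q_z(S)\quad\text{if }|M(S)-z|\le\sqrt\alpha .
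\end{equation}
For any set $\mathcal A$ of configurations, $M(\mathcal A)$ contains a $\sqrt\alpha$-net of size $e^{Cp\ell}$. Summing over it gives
\begin{equation}\label{mass}
W(\mathcal A)\le\exp\bigl[-\beta N\min_{\mathcal A}\Phi_N(M)+Cp\ell\bigr].
\end{equation}
The error $p\ell=N\sigma^6\ell$ is small compared with $N\sigma^4$. This is why a net suffices to obtain the sharp constant $\kappa$.

We also have $Q_z\le CP_{z,y_N(z)}$. Under the latter measure $M$ has mean $z-\nabla\Phi_N(z)$ and total variance at most $C\alpha$. So Eq.~\eqref{yN} gives
\begin{equation}\label{local}
Q_z\bigl(|M-z|^2\bigr)\le C\bigl(D(z)^2+\alpha\ell\bigr).
\end{equation}

\subsection{Landscape around the Ring}
Fix $b_0\in(0,r/2]$. Constants, including $D_0$, may depend on $b_0$. Let $\mathcal N'=\mathcal N\cap\{|u^1|\ge b_0\}$. Write $u^1=be_\phi$ and $u^\nu=n_\nu e_\phi+x_\nu e_\phi^\perp$ for $\nu\ge2$, and set
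\[
d_1=\Bigl(z_0^1-a,\ \frac{b^2+|x|^2-r^2}{2r}\Bigr),\qquad d_\nu=\Bigl(z_0^\nu,\ \frac{bn_\nu}{r}\Bigr).
\]
The coordinates $(\phi,x,d)$ determine $z$, and
\[
\chi(V)=\sum_\mu\eta^\mu d_\mu+(0,1)\Bigl[\frac1r\sum_{2\le\mu<\nu}\eta^\mu\eta^\nu x_\mu x_\nu+\frac1{2r}\Bigl(\sum_{\nu\ge2}\eta^\nu n_\nu\Bigr)^2\Bigr].
\]
Since $d_\nu=\E[\eta^\nu\chi]$ for $\nu\ge2$, we have $|n|\le C\min(D,|d|)$. The last term has $L^2$ norm $O(|n|^2)$. Define
\[
\Theta(x)=|x|^4-\sum_\nu x_\nu^4,\qquad q(d)=\frac12\sum_\mu d_\mu\cdot Ad_\mu+\frac{(B\cdot d_1)^2}{2g'},\qquad U=q(d)+\lambda\Theta(x).
\]
Distinct products of signs are orthogonal. So when $b\ge b_0$ and either $U$ or $D$ is small, Eq.~\eqref{Phi} gives
\begin{equation}\label{U}
U\asymp D^2,\qquad \Phi=f_*+U+O(U^{3/2}).
\end{equation}

Let $s=\max_\nu|x_\nu|$. Let $x'$ be $x$ with one entry of this size replaced by zero, and put $\rho=|x'|$. Then
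\begin{equation}\label{Theta}
\Theta(x)=2s^2\rho^2+\Theta(x')\ge\rho^2(s^2+\rho^2).
\end{equation}
Let $z^\circ$ be the point with coordinates $(\phi,x-x',0)$. It lies on one of the tori. The difference $z-z^\circ$ consists of the displacements $x'_\nu e_\phi^\perp$ and a remainder of norm at most $C(\rho^2+|d|)\le C\sqrt U$. We call $z\in\mathcal N'$ \emph{low} if $U\le\sigma^{7/2}$.

\begin{lemma}\label{normal}
Let $z\in\mathcal N'$. If $z$ is not low, then $\Phi_N(z)\ge f_*+c\sigma^{7/2}$. If $z$ is low, then
\begin{equation}\label{nf}
\Phi_N(z)=f_*+q(d)+\lambda\Theta(x)-G(\phi)\cdot x'+R(z^\circ,y_*)+O(\sigma^{9/2}).
\end{equation}
\end{lemma}
\begin{proof}
The difference $\Phi_N-\Phi$ lies between the values of $R(z,\cdot)$ at the two maximizers. By Eq.~\eqref{yN} and Lemma~\ref{fluct}(ii),
\[
\Phi_N-\Phi=R(z,y_*)+O\bigl(\sigma^3\sqrt{\ell U}+\sigma^6\ell\bigr).
\]
Since $|z-z^\circ|\le CU^{1/4}$, we have $|R(z,y_*)|\le C\varpi+C\sigma^3\sqrt\ell\,U^{1/4}$. For $U>\sigma^{7/2}$ all these terms are small compared with $U\asymp\Phi-f_*$. This proves the first claim.

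Now let $z$ be low. The segment from $z^\circ$ to $z$ stays within $C(s+\rho+\sqrt U)$ of $z_\phi$. Integrating $\nabla R$ along it and using Lemma~\ref{fluct}(ii), we get
\[
R(z,y_*)-R(z^\circ,y_*)=-G\cdot x'+O\Bigl(\sigma^3\sqrt\ell\,\bigl[\rho(s+\rho)+\sqrt U\bigr]+\alpha\Bigr).
\]
By Eq.~\eqref{Theta} the square bracket is $O(\sigma^{7/4})$. Finally, the error in Eq.~\eqref{U} is $O(\sigma^{21/4})$.
\end{proof}

In the rest of this section we also assume $p\ge C_0\pc$. The symbol $o(1)$ denotes a quantity that is uniformly below any prescribed constant once $\alpha_0$ is small and $C_0$ and $N$ are large. Thus $\varpi=o(\sigma^4)$.

\begin{lemma}\label{well}
The following hold on $\mathcal N'$.
\begin{enumerate}
\item[(a)] $\Phi_N\ge f_*-(\kappa+o(1))\sigma^4$. This value is attained, up to $o(\sigma^4)$, within distance $C\sigma$ of $\Gamma$.
\item[(b)] For each $\varepsilon>0$ there is $\varepsilon'>0$ such that $\Phi_N\ge f_*-(\kappa-\varepsilon')\sigma^4$, unless both $\ct^1$ and $\dist(z,\Gamma)$ are within $\varepsilon\sigma$ of $\rho_*\sigma$.
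\item[(c)] If $\dist(z,\Gamma)\ge\sigma^{1/2}$, then $\Phi_N\ge f_*-o(\sigma^4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only low points matter. For them $\rho\le C\sigma^{7/8}$ and $s\rho+|d|\le C\sigma^{7/4}$. Call an entry of $x$ large if it exceeds $\sigma^{3/2}$ in absolute value. Let $s_0$ be the Euclidean norm of the large entries and $\rho_0$ that of the others. Then $\rho_0\le C\sigma^{7/8}$ and
\[
\Theta(x)\ge\rho_0^4+2\rho_0^2s_0^2-\sigma^3\rho_0^2 .
\]
The absolute values of the large entries of $x'$ sum to at most $\rho^2\sigma^{-3/2}\le1$, so they contribute $O(\varpi)$ to $G\cdot x'$. Equation \eqref{nf} gives
\[
\Phi_N-f_*\ge\lambda\rho_0^4-|G|\rho_0+2\lambda\rho_0^2s_0^2-o(\sigma^4).
\]
Since $|G|=(\gamma+o(1))\sigma^3$, this proves the bound in (a). Near equality forces $\rho_0/\sigma$ to be near $\rho_*$ and $s_0/\sigma$ to be small. In that case $\ct^1$ and $\dist(z,\Gamma)$ both equal $|x|+o(\sigma)$, which proves (b). The bound is attained at $d=0$ and $x=\rho_*\sigma G/|G|$, because $\max_\nu|G_\nu|/|G|=o(1)$.

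In (c), the bound $\dist(z,\Gamma)\le C(s+\rho+\sqrt U)$ forces $s\ge c\sigma^{1/2}$. Then $\rho\le C\sigma^{5/4}$, so $G\cdot x'=o(\sigma^4)$ in Eq.~\eqref{nf}.
\end{proof}

\subsection{Relaxation from a Cue}
The ring itself has free energy $f_*+o(\sigma^4)$, as do the tori. A barrier estimate alone therefore does not keep a cue from sliding away. We have to show that the dynamics first falls into the well.

\begin{lemma}\label{relax}
Fix $\varepsilon>0$, take $\alpha_0$ small and $C_0$ large, and start from a cue with position $\phi$. There are deterministic times $t_0=C_1\ell$ and $t_2\le C\sigma^{-2}$, and an event $\mathcal G$ determined by the path up to $t_2$, with $\PP(\mathcal G)\ge1-C/p$ and the following properties. On $\mathcal G$,
\[
|M(t_0)-z_\phi|\le C\sigma^{5/2},\qquad |M(t)-z_\phi|\le C\sigma\quad(t_0\le t\le t_2).
\]
Moreover, for every configuration $S$,
\begin{equation}\label{density}
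\PP\bigl(\mathcal G,\ S(t_2)=S\bigr)\le W(S)\exp\bigl[\beta N\bigl(f_*-(\kappa-\varepsilon)\sigma^4\bigr)\bigr].
\end{equation}
\end{lemma}
\begin{proof}
Spin $i$ is resampled in the field $h_i=X_i\cdot M+h-gm-J_{ii}S_i$, where $J_{ii}=O(\alpha)$. By Lemma~\ref{fluct}(i), the process $\zeta=(M,m)$ satisfies
\begin{equation}\label{sde}
d\zeta=\bigl[\mathcal F(\zeta)+(-\nabla_zR,\ g^{-1}\partial_yR)(\zeta)+O(\alpha)\bigr]dt+d\mathcal M,\qquad
\mathcal F=(-\nabla_z\Psi,\ g^{-1}\partial_y\Psi),
\end{equation}
with a martingale $\mathcal M$.

Over a given interval of length $t\ge1$, the increments of $\mathcal M$ are at most $C\sqrt{\alpha t}$, except with probability $Ce^{-c\min(p,\sqrt N)}$. To see this, write $|\mathcal M|^2=2\int\mathcal M_-\cdot d\mathcal M+\sum|\Delta\mathcal M|^2$. Jumps have size at most $C\sqrt p/N$, so the sum is at most $C\alpha t$ unless there are more than $2Nt$ updates. Stop when $|\mathcal M|$ reaches a large multiple of $\sqrt{\alpha t}$. The integral then has jumps at most $C\alpha\sqrt{t/N}$ and, by Lemma~\ref{fluct}(i), predictable variation at most $C\alpha t^2/N$. Freedman's inequality bounds it by $\alpha t$. We assume this bound on the time intervals of Steps 1 and 2, and on their consecutive unit subintervals.

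\emph{Step 1: approach to the ring.}
Let $\bar\zeta$ solve $\bar\zeta'=\mathcal F(\bar\zeta)$, starting from $\zeta(0)$ with the blocks $\nu\ge2$ set to zero. This is the one-pattern flow, which conserves $\phi$. Thus $|\bar\zeta(t)-(z_\phi,y_*)|\le Ce^{-ct}$, uniformly over $K$. Choose $C_1$ so that this is at most $\sigma^3$ at $t_0$.

Use the norm with square $|z|^2+gy^2$. The derivative of $\mathcal F$ is $C$-Lipschitz, and at $(z_\phi,y_*)$ its symmetric part is nonpositive. Hence $\Delta=\zeta-\bar\zeta-\mathcal M$ satisfies
\[
\frac{d}{dt}|\Delta|\le C\bigl(e^{-ct}+|\Delta|\bigr)|\Delta|+C\sigma^3\sqrt\ell\quad(t\le t_0),\qquad |\Delta(0)|\le\sigma^{5/2}.
\]
Gronwall's inequality, applied as long as $|\Delta|\le1/\ell$, gives $|\zeta(t_0)-(z_\phi,y_*)|\le C\sigma^{5/2}$.

\emph{Step 2: descent into the well.}
Let $\varrho'=\gamma-4\lambda\varrho^3$ with $\varrho(0)=0$, so that $\varrho$ increases to $\rho_*$. Fix $\vartheta$ such that $\lambda\varrho(\vartheta)^4-\gamma\varrho(\vartheta)\le-\kappa+\varepsilon/4$. In this step we restart the clock and $\mathcal M$ at $t_0$, and consider $t\le(\vartheta+1)\sigma^{-2}$.

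Identify $z$ with the linear form $V=\sum_\mu\eta^\mu z^\mu$, isometrically in $L^2$. Let $\Pi$ be the orthogonal projection onto such forms, so that $\nabla_z\Psi=\Pi\nabla_vf(V,y)$. In the fixed frame of the cue, write
\[
V=\bigl(a+Y_1,\ (r+Y_2)e_\phi+Ze_\phi^\perp\bigr),\qquad \chi_0=Y+(0,Z^2/2r).
\]
Put $\omega=|Z|+|Y|^{1/2}+|\tilde y|^{1/2}$. Differentiating $f$ as a function of $(\chi,y)$ gives
\begin{equation}\label{grad}
\begin{gathered}
\nabla_Yf=A\chi_0+B\tilde y+O(\omega^4),\qquad \partial_yf=B\cdot\chi_0-g'\tilde y+O(\omega^4),\\
\partial_Zf=(A\chi_0+B\tilde y)_2\,Z/r+O(\omega^5).
\end{gathered}
\end{equation}
These bounds are global, since $\nabla f$ grows linearly. Define
\[
\hat Z=Z-\mathcal M^Z,\qquad \hat Y=Y+\bigl(0,\Pi(\hat Z^2)/2r\bigr),
\]
where $\mathcal M^Z$ is the corresponding part of $\mathcal M$ and has norm $O(\sigma^2)$. We argue up to the first time when $\|\hat Z\|>2\rho_*\sigma$ or $\|\hat Y\|+|\tilde y|>\sigma^{9/4}$.

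Before that time, Khintchine's inequality gives $\|\omega^j\|\le C\sigma^j$ for $j\le5$. Also $\|\hat Z'\|\le C\sigma^3\sqrt\ell$ and $\Pi\chi_0=\hat Y+O(\sigma^3)$. By Eqs.~\eqref{sde} and \eqref{grad},
\[
d(\hat Y,\tilde y)=\bigl(-A\hat Y-B\tilde y,\ g^{-1}(B\cdot\E\hat Y-g'\tilde y)\bigr)dt+O(\sigma^3\sqrt\ell)\,dt+d\mathcal M^{Y,y}.
\]
The linear part is bounded and generates a contraction at a rate independent of $p$. Use Duhamel's formula, integrating the martingale term by parts on each unit interval. This gives $\|\hat Y\|+|\tilde y|\le C\sigma^{5/2}$, and hence
\begin{equation}\label{slaved}
\chi_0=\bigl(0,(1-\Pi)(\hat Z^2)/2r\bigr)+O(\sigma^{5/2})\quad\text{in }L^2 .
\end{equation}

Now $\|(1-\Pi)(Z^2)\|^2=2\Theta(Z)$, where $\Theta$ acts on the coefficients of $\eta^2,\dots,\eta^p$. Thus $\nabla\Theta=2\Pi[Z(1-\Pi)(Z^2)]$. By Lemma~\ref{fluct}, the $Z$-part of $-\nabla R(\zeta)$ is $G(\phi)+o(\sigma^3)$, where we set $G_1=0$. Equations \eqref{grad} and \eqref{slaved} yield
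\[
\hat Z'=G-\lambda\nabla\Theta(\hat Z)+o(\sigma^3).
\]
Because $\max_\nu|G_\nu|/|G|=o(1)$, the function $\sigma\varrho(\sigma^2t)G/|G|$ satisfies an equation of the same form. In this region $\nabla\Theta$ is $C\sigma^2$-Lipschitz. Gronwall's inequality gives
\[
\hat Z(t)=\sigma\varrho(\sigma^2t)\,G/|G|+o(\sigma).
\]
In particular neither stopping condition occurs, and $|M-z_\phi|\le C\sigma$.

Return to the original clock and put $t_1=t_0+\vartheta\sigma^{-2}$, $t_2=t_1+3\ell$ and $(z,y)=\zeta(t_1)$. Since $\chi-\chi_0=O(\sigma^4)$ in $L^2$, Eqs.~\eqref{taylor} and \eqref{slaved} give $\Psi(z,y)=f_*+\lambda\Theta(\hat Z)+o(\sigma^4)$. Lemma~\ref{fluct} gives $R(z,y)=-G\cdot\hat Z+o(\sigma^4)$. Together with the bounds above, this shows that
\begin{equation}\label{bottom}
\Psi_N(z,y)\le f_*-(\kappa-\varepsilon/2)\sigma^4,\qquad |\zeta(t)-(z,y)|\le C\sigma^{5/2}\quad(t_1\le t\le t_2).
\end{equation}

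\emph{Step 3: randomization of the spins.}
Condition on the path up to $t_1$. On $[t_1,t_2]$ compare the dynamics with the one that uses the frozen fields $\bar h_i=X_i\cdot z+h-gy$. An update of spin $i$ changes the log-likelihood ratio of the two by at most $2\beta|h_i-\bar h_i|$, and on average by at most $\beta^2(h_i-\bar h_i)^2$. While the second bound in Eq.~\eqref{bottom} holds, $\sum_i(h_i-\bar h_i)^2\le CN\sigma^5$. Chebyshev's inequality for the stopped martingale part then bounds the log-likelihood ratio by $CN\sigma^5\ell$, except with probability $C/p$.

Let $I$ be the set of spins not updated during $[t_1,t_2]$. Its size is binomial with mean $\alpha^3N$, so $|I|\le\alpha^2N$ except with probability $C/p$. Given such an $I$, the final law of the frozen dynamics is at most
\[
P_{z,y}\prod_{i\in I}2e^{2\beta|\bar h_i|}\le P_{z,y}\,e^{C\sqrt{N|I|}}\le P_{z,y}\,e^{Cp}.
\]
Let $\mathcal G$ be the intersection of all the events used. The conditional probability of $\mathcal G\cap\{S(t_2)=S\}$ is at most $e^{o(N\sigma^4)}P_{z,y}(S)$, and it vanishes unless $|m(S)-y|\le C\sigma^{5/2}$. Equations \eqref{HS} and \eqref{bottom} now give Eq.~\eqref{density}.
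\end{proof}

\subsection{Escape along the Tori}
For a positive measure $Q$ on configurations, the Dirichlet form of its Glauber dynamics is
\[
\mathcal E_Q(F)=\sum_{\{S,S'\}}\frac{Q(S)Q(S')}{Q(S)+Q(S')}\bigl(F(S)-F(S')\bigr)^2,
\]
summed over pairs that differ in one spin. It is increasing and homogeneous in $Q$. We compare $W$ with the simpler measures $Q_z$, in the spirit of Refs.~\cite{BB,KLR}.

\begin{lemma}\label{gap}
For all $z$ and $F$ we have $\Var_{Q_z}F\le C\mathcal E_{Q_z}(F)$.
\end{lemma}
\begin{proof}
The measure $Q_z$ is a Curie--Weiss antiferromagnet in site-dependent fields. Couple two copies $S,S'$ of its dynamics with the same clocks and the same uniform variables. Let $n_\pm$ count the sites with $S_i-S_i'=\pm2$, and let $n=n_++n_-$. An update of site $j$ ends in disagreement with probability at most $\frac{\beta g}{2N}|\sum_{i\ne j}(S_i-S_i')|$. So $n$ has drift at most $-n+\beta g|n_+-n_-|+\beta gn/N$.

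Suppose $n_+>n_-$. No update ends in a disagreement of type $+$. Hence $\max(n_+,n_-)$ cannot increase. It decreases whenever a site of type $+$ is updated, since for $n_+=n_-+1$ such an update ends in agreement. The case $n_->n_+$ is symmetric. If $n_+=n_-$, no disagreement is created and none changes type.

Thus $\max(n_+,n_-)$ has drift at most $-|n_+-n_-|$, and $n+\beta g\max(n_+,n_-)$ has drift at most $-n/2$. Its expectation decays at rate at least $1/(2+2\beta g)$, which is therefore a lower bound on the spectral gap.
\end{proof}

\begin{lemma}\label{escape}
Let $\mathcal S$ be the set of configurations with $M\in\mathcal N$, $|u^1|\ge2b_0$ and $\Phi_N(M)\le f_*+\sigma^4$. From any initial state, the dynamics reaches the complement of $\mathcal S$ within time $\exp[\beta N(\kappa+o(1))\sigma^4]$, with probability at least $1-e^{-N}$.
\end{lemma}
\begin{proof}
Every $z\in M(\mathcal S)$ is low. Join it to $z^\circ$ by the path with coordinates
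\[
(\phi,\ x-x'+\tau x',\ \tau d),\qquad 0\le\tau\le1 .
\]
On this path $U$ does not exceed its value at $z$, and $b$ changes by $o(1)$. So all its points are low. They share the same $z^\circ$, and the main terms of Eq.~\eqref{nf} are convex in $\tau$ by Eq.~\eqref{Theta}. Continue from $z^\circ$ along its torus to a point $z_{\mathrm e}$ with $u^1=0$. On the torus $\Phi_N=f_*+O(\varpi)$. The whole path has bounded length, and by Lemma~\ref{well}(a) every point $z'$ on it satisfies
\begin{equation}\label{rise}
\Phi_N(z')\le\max(\Phi_N(z),f_*)+o(\sigma^4)\le\Phi_N(z)+(\kappa+o(1))\sigma^4 .
\end{equation}

Let $F$ vanish outside $\mathcal S$. By Eq.~\eqref{local}, $Q_{z_{\mathrm e}}(\mathcal S)\le1/2$, and so $Q_{z_{\mathrm e}}(F)^2\le\Var_{Q_{z_{\mathrm e}}}F$. The gradient of $z'\mapsto Q_{z'}(F)$ is $\beta N$ times the covariance of $F$ and $M$. Its norm is thus at most $CN(\Var_{Q_{z'}}F)^{1/2}$. Integrating along the path, and using Lemma~\ref{gap} with Eqs.~\eqref{compare} and \eqref{rise}, we obtain
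\[
Q_z(F^2)\le CN^2\sup_{z'}\Var_{Q_{z'}}F\le e^{\beta N[\Phi_N(z)+(\kappa+o(1))\sigma^4]}\,\mathcal E_W(F).
\]
Sum over a $\sqrt\alpha$-net in $M(\mathcal S)$, using the second bound in Eq.~\eqref{compare}. This gives
\[
W(F^2)\le\Lambda\,\mathcal E_W(F),\qquad \Lambda=e^{\beta N(\kappa+o(1))\sigma^4}.
\]
The dynamics killed outside $\mathcal S$ therefore contracts $L^2(W)$ at rate $1/\Lambda$. From $S\in\mathcal S$ it survives until time $t$ with probability at most $(W(\mathcal S)/W(S))^{1/2}e^{-t/\Lambda}\le e^{CN-t/\Lambda}$. Take $t=(C+1)N\Lambda$.
\end{proof}

\section{Results}
We say that a statement holds for \emph{typical patterns} if, for all large $N$ and each $p$ in the stated range, it holds simultaneously for all $\mu\le p$ with probability at least $1-1/N$ over the patterns. Our estimates for pattern $1$ fail with probability $O(N^{-3})$, so it is enough to prove each statement for $\mu=1$.

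\subsection{Storage Capacity and Lifetime}
\begin{theorem}\label{main}
Assume (LR). Fix the compact set $K$ that defines cues, $\varepsilon>0$ and $\delta\in(0,r)$. There are $\alpha_0,c,C_0,C_1>0$ such that the following holds for typical patterns whenever
\begin{equation}\label{range}
C_0N^{1/4}(\log N)^{3/4}\le p\le\alpha_0N .
\end{equation}
Start the Glauber dynamics from any cue for any pattern $\mu$, and put
\[
t_0=C_1\log(1/\alpha),\qquad T_\pm=\exp\bigl[(\beta\kappa\pm\varepsilon)\,p^{2/3}N^{1/3}\bigr],
\]
with $\kappa$ as in Eq.~\eqref{const}. Then with probability $1-O(1/p)$:
\begin{enumerate}
\item[(a)] The bump forms at the cued position and persists. That is, $|\phi^\mu(t_0)-\phi^\mu(0)|\le\alpha^{1/3}$, and $\dist(M(t),\Gamma^\mu)\le\alpha^{1/12}$ for all $t\in[t_0,T_-]$.
\item[(b)] The bump dissolves. That is, $|u^\mu(t)|<\delta$ for some $t\in[t_0,T_+]$.
\item[(c)] The identity of the pattern survives. That is, $(z_0^\mu-a)^2+\sum_{\nu\ne\mu}(z_0^\nu)^2\le\delta^2$ at all times $t\in[t_0,e^{cN}]$.
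\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le\beta/4$. Take $b_0=\delta/2$ and $D_0\le\delta$. Apply Lemma~\ref{relax} with $\varepsilon/(2\beta)$ in place of $\varepsilon$. It gives (a) and (c) up to time $t_2$.

The measure $W$ is invariant and updates occur at rate $N$. So the $W$-weight of the paths that visit a set $\mathcal A$ within time $t$ is at most $(1+Nt)W(\mathcal A)$. By Eqs.~\eqref{density} and \eqref{mass},
\begin{multline}\label{hit}
\PP\bigl(\mathcal G,\ \mathcal A\text{ is visited during }[t_2,t_2+t]\bigr)\\
\le(1+Nt)\exp\Bigl[-\beta N\bigl(\min_{\mathcal A}\Phi_N-f_*\bigr)-\bigl(\beta\kappa-\tfrac\varepsilon2-o(1)\bigr)N\sigma^4\Bigr].
\end{multline}
One update moves $M$ by at most $C\sqrt p/N$, so the process cannot jump over either of the two shells below.

For (a), take $\mathcal A=\{\sigma^{1/2}\le\dist(M,\Gamma)\le2\sigma^{1/2}\}$ and $t=T_-$. By Lemma~\ref{well}(c), the right side of Eq.~\eqref{hit} is at most $e^{-\varepsilon N\sigma^4/4}$.

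For (c), take $\mathcal A=\{D_0/2\le D(M)\le D_0\}$. On this set $\Phi_N\ge f_*+c$, by Eq.~\eqref{Phi} and Lemma~\ref{fluct}(ii). So $M$ stays in $\mathcal N$ for an exponentially long time, and Eq.~\eqref{what} applies.

For (b), take $\mathcal A=\{\Phi_N(M)>f_*+\sigma^4\}$. By Eq.~\eqref{hit}, with the required probability this set is not visited during $[t_2,T_+]$. During that interval $M$ also stays in $\mathcal N$, since $T_+\le e^{cN}$ for small $\alpha_0$. By Lemma~\ref{escape}, the process is nevertheless outside $\mathcal S$ at some time in the interval. At that time $|u^1|<\delta$.
\end{proof}

In particular, for each sufficiently small fixed $\alpha>0$ the network stores all $\alpha N$ rings, each for a time exponential in $N$. If $p/\pc\to\infty$ and $p/N\to0$, the logarithm of the lifetime of the bump, divided by $p^{2/3}N^{1/3}$, converges in probability to $\beta\kappa$.

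\subsection{Role of Crosstalk}
We next show that the lower limit in Eq.~\eqref{range} marks a real transition. Take $b_0=r/2$, and fix $\delta_0>0$ so small that all points within $\delta_0$ of $\Gamma$ lie in $\mathcal N'$. Let $\mathcal T^\mu=\{S:\dist(M,\Gamma^\mu)\le\delta_0\}$. The \emph{local Gibbs state} $\pi^\mu$ is $W$ restricted to $\mathcal T^\mu$ and normalized.

\begin{theorem}\label{static}
Assume (LR).
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there are $\alpha_0,c,C_0>0$ such that, in the range \eqref{range} and for typical patterns, both $\ct^\mu$ and $\dist(M,\Gamma^\mu)$ lie between $(\rho_*-\varepsilon)\alpha^{1/6}$ and $(\rho_*+\varepsilon)\alpha^{1/6}$ with $\pi^\mu$-probability at least $1-\exp(-cp^{2/3}N^{1/3})$.
\item[(b)] There are $c,c_0,c_1>0$ such that, for $N^{1/5}\le p\le c_0N^{1/4}(\log N)^{3/4}$ and typical patterns,
\[
\pi^\mu\bigl(\dist(M,\Gamma^\mu)\le c_1\bigr)\le\exp\bigl(-c\sqrt{N\log N}\bigr).
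\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\dist(z,\Gamma)\le\delta_0/2$ and that $D(z)$ is at most a small multiple of $\delta_0$. Then $Q_z(\mathcal T^1)\ge1/2$ by Eq.~\eqref{local}, and Eq.~\eqref{compare} gives
\begin{equation}\label{lower}
W(\mathcal T^1)\ge c\,e^{-\beta N\Phi_N(z)} .
\end{equation}
For (a), use this at the point given by Lemma~\ref{well}(a). Bound the weight of the exceptional set by Lemma~\ref{well}(b) and Eq.~\eqref{mass}.

For (b), note that $\sigma^4\le c_0^{2/3}\varpi$. Let $R_*$ be the minimum of $R(z_\phi,y_*)$ over $\phi$, attained at $\phi_*$. Consider a low point within $c_1$ of $\Gamma$. There $\lambda\Theta-G\cdot x'\ge\lambda\rho^4-|G|\rho\ge-C\sigma^4$, and $R(z^\circ,y_*)\ge R_*-Cc_1\varpi$ by Lemma~\ref{fluct}(iii). Lemma~\ref{normal} thus gives
\[
\Phi_N\ge f_*+R_*-C\bigl(c_1+c_0^{2/3}\bigr)\varpi\qquad\text{within distance $c_1$ of }\Gamma .
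\]
This bound also holds at points that are not low, since $|R_*|\le C\varpi$ and $\varpi/\sigma^{7/2}\to0$.

By Lemma~\ref{fluct}(iv), some $\nu$ has $|G_\nu(\phi_*)|\ge c\varpi$. Move from $z_{\phi_*}$ along $\mathbb T^\nu$ by an angle $\omega$ with the sign of $G_\nu$. By Lemma~\ref{fluct}(iii), the value of $R(\cdot,y_*)$ becomes at most $R_*-c|\omega|\varpi+C\omega^2\varpi$. For a small constant $\omega$, Lemma~\ref{normal} gives a point with $D=0$, within $\delta_0/2$ of $\Gamma$, at which $\Phi_N\le f_*+R_*-c'\varpi$. Choose $c_0$ and $c_1$ small compared with $c'$, and apply Eqs.~\eqref{lower} and \eqref{mass}. The error $Cp\ell$ is negligible compared with $N\varpi=\sqrt{N\log N}$.
\end{proof}

The threshold comes from a competition. All patterns together lower the free energy near the ring by $\kappa\alpha^{2/3}$, while the most favorable single pattern lowers it on its torus by an amount of order $\sqrt{(\log N)/N}$.

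\subsection{Retention of Continuous Information}
It remains to show that the well does not trap the bump quickly at a few positions.

\begin{theorem}\label{position}
Assume (LR). There are $\alpha_0,C,C_0>0$ such that the following holds in the range \eqref{range} for typical patterns. For any angle $\phi$, start the dynamics from $\pi^\mu$ conditioned on $|\phi^\mu-\phi|\le N^{-1/5}$. Then, for each $1\le T\le\sqrt N$,
\[
\sup_{t\le T}|\phi^\mu(t)-\phi^\mu(0)|\le C\sqrt T\,\Bigl(\frac{\log N}{N}\Bigr)^{1/4}
\]
with probability at least $1-\exp(-\sqrt{N\log N})$.
\end{theorem}
\begin{proof}
We first show that, for every $\phi$,
\begin{equation}\label{window}
\pi^1\bigl(|\phi^1-\phi|\le N^{-1/5}\bigr)\ge e^{-CN\varpi}.
\end{equation}
Give $S$ the weight $W(S)$, and given $S$ let $z$ be Gaussian with mean $M(S)$ and covariance $(\beta N)^{-1}I$. The conditional law of $S$ given $z$ is $Q_z$. Choose a constant $\delta_1>0$ such that $Q_z(\mathcal T^1)\ge1/2$ whenever $\dist(z,\Gamma)\le\delta_1$. Let $Z_j$ be the mass of
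\[
\mathcal A_j=\{\dist(z,\Gamma)\le\delta_1,\ |\phi^1(z)-\theta_j|\le\pi/N\},\qquad j=1,\dots,N .
\]
The patterns enter the joint weight only through the factor $\exp(\beta\sum_iS_iX_i\cdot z)$. Hence $\log Z_j$ extends to a convex, $C\sqrt N$-Lipschitz function of $(\xi_i^\mu)\in\RR^{Np}$. By Talagrand's inequality \cite{Talagrand}, it deviates from its median by more than $x$ with probability at most $4e^{-cx^2/N}$. A cyclic shift of the neurons shows that all $Z_j$ have the same law. Therefore, with probability at least $1-N^{-3}$,
\[
Z_j\ge e^{-CN\varpi}\sum_lZ_l\qquad\text{for all }j .
\]

The Gaussian displacement has mean square $3\alpha/\beta$, so Theorem~\ref{static}(a) gives $\sum_lZ_l\ge W(\mathcal T^1)/2$. The event $\{S\in\mathcal T^1,\ z\in\mathcal A_j\}$ has mass at least $Z_j/2$. The event $\{S\in\mathcal T^1,\ |z^1-M^1|>cN^{-1/5}\}$ has mass at most $CW(\mathcal T^1)e^{-c'N^{3/5}}$, which is negligible in comparison. Taking $\theta_j$ nearest to $\phi$ proves Eq.~\eqref{window}.

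Now suppress all jumps out of $\mathcal T^1$, and start the resulting reversible chain from $\pi^1$. Let $F$ be a component of $u^1$. Let $\mathcal M$ and $\mathcal M^*$ be the martingale parts of $F$ along the chain and along its time reversal on $[0,T]$. Their drifts cancel in the decomposition of Lyons and Zheng \cite{LZ}:
\[
2\bigl[F(S(t))-F(S(0))\bigr]=\mathcal M(t)-\mathcal M^*(T)+\mathcal M^*(T-t).
\]
Both martingales have jumps at most $C/N$ and predictable variation at most $CT/N$. By Freedman's inequality, for $x\le T$,
\[
\PP\Bigl(\sup_{t\le T}|u^1(t)-u^1(0)|>x\Bigr)\le Ce^{-cNx^2/T}.
\]
By Eq.~\eqref{window}, conditioning on the initial position multiplies probabilities by at most $e^{CN\varpi}$. Take $x$ to be a large multiple of $\sqrt{T\varpi}$. Since $|u^1|\ge r/2$ on $\mathcal T^1$, this proves the claim for the modified chain.

A jump can be suppressed only where $\dist(M,\Gamma)\ge\delta_0/2$. By Theorem~\ref{static}(a), the conditioned chain visits that set before time $T$ with probability at most $(1+NT)e^{CN\varpi-cN\sigma^4}$. This is negligible when $C_0$ is large, and otherwise the two chains coincide.
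\end{proof}

\section{Conclusion}
We have analyzed the Hebbian network with Mexican-hat weighting under the stability condition (LR). For fixed $p\ge2$, each LR ring lies on flat tori, so the limiting free energy does not hold the bump together. For $C_0N^{1/4}(\log N)^{3/4}\le p\le\alpha_0N$, crosstalk holds it together. Every pattern is then retrieved at every position, the bump lives for a time $\exp[(\beta\kappa\pm\varepsilon)p^{2/3}N^{1/3}]$, and the identity of the pattern outlives the bump. The network thus represents discrete and continuous information at extensive load.

Our proof gives no useful numerical value of $\alpha_0$ and does not locate the critical load. Theorem~\ref{position} concerns a locally equilibrated bump, and it bounds the retention time only from below. For $p<N^{1/5}$ we have proved only Proposition~\ref{tori}. Finally, Eq.~\eqref{average} relies on unbiased binary patterns, so sparse patterns require a separate analysis.

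\end{document}
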